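# Exponential lower bounds for descent on separable merit functions for the P-matrix wLCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast the weighted Linear Complementarity Problem (wLCP) can be solved by decreasing a merit function. He and Tang proved that the accumulation points of their smooth Levenberg-Marquardt method are solutions whenever the matrix is $P_0$. We show that no choice of search directions makes this guarantee polynomial. For even $n\ge4$ and weights in $[0,1]$, we give a P-matrix instance with integer data bounded independently of $n$, and a starting point from which their line search needs more than $2^n$ steps to halve the residual. We then construct a single P-matrix with $O(n)$-bit entries that is hard for every finite-valued, separable, coercive merit function chosen independently of the right-hand side. For each such function and each sufficiently high level, there are a right-hand side and a starting point such that every polygonal path to the solution inside the level set has at least $2^{n/2-1}$ segments. For zero weights and the natural residual, $2^n$ segments suffice for every P-matrix.

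**Keywords:** weighted linear complementarity problem; merit function; derivative-free line search; P-matrix; lower bound

**Mathematics Subject Classification:** 65K05, 90C33, 90C60

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a weight vector $w\ge0$, the wLCP of Potra [16], in standard form, asks for $z=(x,s)\in\mathbb R^{2n}$ with

$$\text{(wLCP)}\quad x,s\ge0,\quad s=Mx+q,\quad x_is_i=w_i\quad(i=1,\dots,n).\tag{1.1}$$

The case $w=0$ is the LCP. We call $M$ a P-matrix (a $P_0$ matrix) if all its principal minors are positive (nonnegative).

He and Tang [8] write (1.1) as $\mathrm H(z)=0$, where

$$\mathrm H(z)=\big(Mx+q-s,\ \psi^{w_1}(x_1,s_1),\dots,\psi^{w_n}(x_n,s_n)\big),\qquad \psi^c(a,b)=\tfrac12\big(a+b-\sqrt{a^2+b^2+2c}\big)^2.$$

They combine Levenberg-Marquardt directions with a derivative-free line search, which for a fixed $\gamma\in(0,1)$ enforces

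$$\|\mathrm H(z^{k+1})\|\le\|\mathrm H(z^k)\|-\gamma\|z^{k+1}-z^k\|^2.\tag{1.2}$$

They prove that every accumulation point solves (1.1) if $M$ is a $P_0$ matrix [8, Theorem 3.3]. We ask whether better directions, another complementarity function or a rescaling of the problem could turn this into a polynomial bound.

The known lower bounds for the LCP mostly concern particular algorithms. For example, Murty [15] proved exponential bounds for complementary pivoting with a triangular P-matrix, and Fathi [6] did so with a symmetric positive definite matrix. Dussault et al. [4] showed that the Newton-min method with the Harker-Pang line search can need $n$ iterations. For interior-point methods, Allamigeon et al. [1] gave linear programs, with coefficients of exponential bit length, on which every polygonal path in a wide neighbourhood of the central path has exponentially many segments. Upper bounds for nonmonotone problems depend on the handicap of the matrix [11, 12]. The handicap can be exponentially large [3], and E.-Nagy and Végh [5] study its reduction by diagonal scaling.

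The work closest to ours concerns Nesterov's Chebyshev-Rosenbrock functions [7]. Their valleys follow the iterates of a folding map, and Jarre [9] proved that polygonal descent paths for the smooth version need exponentially many segments. We borrow this folding mechanism. On its own, however, it produces a triangular system, and a triangular LCP becomes easy once its merit function is suitably scaled (Theorem 5.1).

We prove two lower bounds, both for arbitrary search directions.

(i) For weights in $[0,1]$, rule (1.2) can force more than $2^n$ steps on a P-matrix instance whose data and level set are bounded coordinatewise, independently of $n$ (Theorem 3.1). A positive definite variant with $O(n)$-bit entries forces exponentially many segments in the level set (Theorem 3.2).

(ii) One P-matrix is hard for all separable merit functions that satisfy a coercivity condition and do not depend on $q$, at levels that are high enough relative to $w$ (Theorem 4.1). The complementarity functions, their scalings and the norm of the linear residual may all be tailored to the matrix.

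For (ii) we join two folding chains in a negative feedback loop. Whichever violation the merit function penalizes least can then drive a whole chain. This is similar in spirit to the examples of Morris [13] and of Savani and von Stengel [14], whose pivoting paths are long for every dropped label. We know of no earlier lower bound that is uniform over both directions and merit functions.

Section 2 contains the definitions and a counting lemma. Sections 3 and 4 prove (i) and (ii). Section 5 gives upper bounds, and Section 6 concludes.

We write $\|\cdot\|$ for the 2-norm, $t_+=\max(t,0)$, and $e_1$ for the first unit vector. The minimum of two vectors is taken componentwise, and $\|N\|_\infty$ is the largest absolute row sum of a matrix $N$. In estimates, $a=b\pm\varepsilon$ means $|a-b|\le\varepsilon$.

## 2. Merit functions and oscillating paths

### 2.1. A fixed-point form of wLCP

For $c\ge0$ let
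$$C_c=\{(a,b):a,b\ge0,\ ab=c\},\qquad \chi_c(t)=\tfrac12\big(t+\sqrt{t^2+4c}\big).$$
Define
$$r(z)=Mx+q-s,\qquad \omega(z)=\|r(z)\|_\infty+\|\min(x,s)\|_\infty,\qquad u(x)=(I-M)x-q.$$
Then, for every $z$,
$$u(x)=x-s-r(z).\tag{2.1}$$

**Lemma 2.1.** (i) *A pair $(a,b)$ lies in $C_c$ if and only if $a=\chi_c(a-b)$. Moreover, $0\le\chi_c(t)-t_+\le\sqrt c$, and $\chi_c(t)-t_+\le c/|t|$ for $t\ne0$.*

(ii) *A point $z$ solves* (1.1) *if and only if $s=Mx+q$ and $x_i=\chi_{w_i}(u_i(x))$ for all $i$. If $M$ is a P-matrix, there is at most one solution.*

(iii) *For all $z$ and $i$, one has $|x_i-u_i(x)_+|\le\omega(z)$.*

(iv) *If $\psi^c(a,b)\le\mu$, then $|\min(a,b)|\le\sqrt{2\mu}+\sqrt{c+\mu}$. In particular, if $w\in[0,1]^n$, $\mu\ge100$ and $\|\mathrm H(z)\|\le\mu$, then $\|r(z)\|_\infty\le\mu$ and $\|\min(x,s)\|_\infty\le\mu/4$.*

*Proof.* For (i), solve $a(a-t)=c$ with $a\ge t_+$, and note that $\chi_c(t)-t_+=\frac12(\sqrt{t^2+4c}-|t|)$.

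The first part of (ii) follows from (i) and (2.1). The difference of two solutions satisfies $\Delta x_i(M\Delta x)_i=\Delta x_i\Delta s_i\le0$ for all $i$. For a P-matrix this forces $\Delta x=0$ [2, Theorem 3.3.4].

Part (iii) follows from $x_i-u_i(x)_+=\min(x_i,s_i+r_i(z))$.

For (iv), put $t=a+b-\sqrt{a^2+b^2+2c}$. Then $a,b\ge t$ and $(a-t)(b-t)=c+t^2/2$. Hence
$$t\le\min(a,b)\le t+\sqrt{c+t^2/2}.$$
Now use $t^2/2\le\mu$, and note that $\sqrt{2\mu}+\sqrt{1+\mu}\le\mu/4$ for $\mu\ge100$. □

### 2.2. Separable merit functions

**Definition 2.1.** A *separable merit function* has the form
$$f(z)=g_0(r(z))+\sum_{i=1}^n g_i(x_i,s_i),$$
where $g_0:\mathbb R^n\to[0,\infty]$ and $g_i:\mathbb R^2\to[0,\infty]$ may depend on $M$ and $w$ but not on $q$. We require two properties.

(a) $g_0(0)=0$, and $g_i=0$ on $C_{w_i}$.

(b) (Coercivity.) For every finite $\lambda\ge0$, the *tolerance*
$$\tau(\lambda)=\sup\Big(\{\|r\|_\infty:g_0(r)\le\lambda\}\cup\bigcup_{i=1}^n\{|\min(a,b)|:g_i(a,b)\le\lambda\}\Big)$$
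is finite.

No continuity is required. If the $g_i$ are finite-valued, then $\tau(\lambda)\to\infty$ as $\lambda\to\infty$.

By Lemma 2.1 (iv), the merit function $\frac12\|\mathrm H\|^2$ of [8] is an example. So is the function given by
$$g_0(r)=\|Wr\|^2,\qquad g_i(a,b)=c_i\,\psi^{\alpha_i\beta_iw_i}(\alpha_ia,\beta_ib)^{p_i},$$
for any nonsingular $W$ and any positive $c_i,\alpha_i,\beta_i,p_i$. For $w=0$, further examples are the natural residual $\|r\|_1+\|\min(x,s)\|_1$ and the gap $x^Ts$ on the feasible set, extended by $\infty$ elsewhere.

### 2.3. Counting oscillations

**Lemma 2.2.** *Let $A>0$, let $U_0,\dots,U_\ell$ be affine functions, and let $\Gamma$ be a polygonal path. Suppose that $U_0\ge A$ at one end of $\Gamma$ and $U_0\le-A$ at the other. Suppose also that, at every point of $\Gamma$ and for $1\le i\le\ell$,*
$$|U_{i-1}|\ge A\ \Longrightarrow\ U_i\le-A,\qquad U_{i-1}=0\ \Longrightarrow\ U_i\ge A.\tag{2.2}$$
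*Then $\Gamma$ contains $2^\ell+1$ successive points at which $U_\ell$ alternates between values $\ge A$ and values $\le-A$. In particular, $\Gamma$ has at least $2^\ell$ segments.*

*Proof.* The two ends are such points for $U_0$. Suppose that $U_{i-1}$ alternates at $2^{i-1}+1$ points. Between consecutive ones choose a zero of $U_{i-1}$. By (2.2), $U_i\le-A$ at the old points and $U_i\ge A$ at the new ones. This gives $2^i+1$ points for $U_i$.

Finally, $U_\ell$ is monotone on each segment, so its $2^\ell$ alternating rises and falls require $2^\ell$ segments. □

## 3. A lower bound for the derivative-free line search

From now on $n=2\ell+2$ with $\ell\ge1$. In this section $\lambda\ge200$ is an integer, $A=24\lambda$ and $w\in[0,1]^n$. Define $M$ and $q$ by

$$\begin{aligned}
u_1(x)&=0, & u_2(x)&=192x_1-120\lambda,\\
u_{2i+1}(x)&=x_{2i}-2A,\quad & u_{2i+2}(x)&=4x_{2i}-8x_{2i+1}-4A\qquad(1\le i\le\ell).
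\end{aligned}\tag{3.1}$$

The matrix $M$ is lower triangular with unit diagonal, so it is a P-matrix. The data are integers with $|M_{ij}|\le192$ and $|q_i|\le120\lambda$. By Lemma 2.1 (ii) and forward substitution, (1.1) has exactly one solution.

Define the starting point recursively by
$$x^0_1=\chi_{w_1}(\lambda),\qquad x_i^0=\chi_{w_i}(u_i(x^0))\quad(i\ge2),\qquad s^0=Mx^0+q-\lambda e_1.\tag{3.2}$$
By (2.1), each pair $(x^0_i,s^0_i)$ lies in $C_{w_i}$. Hence $\|\mathrm H(z^0)\|=\lambda$.

**Lemma 3.1.** (i) *The set $\{\omega\le5\lambda/2\}$ lies in $[-C\lambda,C\lambda]^{2n}$ for an absolute constant $C$.*

(ii) *Every polygonal path in this set from $z^0$ to a point with $\omega\le5\lambda/8$ has at least $2^\ell$ segments and length at least $48\lambda\,2^\ell$.*

*Proof.* Put $U_i=x_{2i+2}-2A$ for $0\le i\le\ell$, and suppose that $\omega=\omega(z)\le5\lambda/2$. By Lemma 2.1 (iii), $x_{2i+1}=(U_{i-1})_+\pm\omega$. Therefore
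$$u_{2i+2}(x)=4A+4U_{i-1}-8x_{2i+1}=4A-4|U_{i-1}|\pm8\omega.$$
Applying Lemma 2.1 (iii) again and using $9\omega\le A$, we get
$$U_i=(4A-4|U_{i-1}|)_+-2A\pm A\qquad(1\le i\le\ell).\tag{3.3}$$

Lemma 2.1 (iii) bounds $x_1$ and then $x_2$ by absolute multiples of $\lambda$. Equation (3.3) does the same for the other even coordinates, and the odd coordinates follow. Each row of $M$ has at most three nonzero entries, so $s=Mx+q-r$ is bounded in the same way. This proves (i).

Equation (3.3) implies (2.2). At $z^0$ we have $x_1^0\ge\lambda$ and $x_2^0\ge72\lambda=3A$, so $U_0\ge A$. At the other end $x_1\le5\lambda/8$. There $u_2(x)\le0$, so $x_2\le5\lambda/8$ and $U_0\le-A$. By Lemma 2.2 the path has at least $2^\ell$ segments, and the coordinate $x_n$ has total variation at least $2A\cdot2^\ell$ along it. □

**Theorem 3.1.** *Let $\gamma\in(0,1)$ and $w\in[0,1]^n$, and let $\lambda\ge\max(200,1/\gamma)$ be an integer. Consider the instance* (3.1) *with the starting point* (3.2). *If every step of $z^0,\dots,z^k$ satisfies* (1.2) *and $\|\mathrm H(z^k)\|\le\frac12\|\mathrm H(z^0)\|$, then $k>2^n$.*

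*Proof.* Summing (1.2) gives
$$\sum_{j<k}\|z^{j+1}-z^j\|^2\le\lambda/\gamma\le\lambda^2.\tag{3.4}$$
In particular, every step has length at most $\lambda$.

By Lemma 2.1 (iv), the iterates satisfy $\|r\|_\infty\le\lambda$ and $\|\min(x,s)\|_\infty\le\lambda/4$. The map $r$ is affine, and $\min$ is 1-Lipschitz in the maximum norm. Hence $\omega\le\lambda+\lambda/4+\lambda<5\lambda/2$ on the polygonal path through the iterates. Lemma 2.1 (iv) with $\mu=\lambda/2$ also gives $\omega(z^k)\le5\lambda/8$.

By Lemma 3.1, the Cauchy-Schwarz inequality and (3.4), we have $48\lambda\,2^\ell\le\sqrt k\,\lambda$. Thus $k\ge2304\cdot4^\ell>2^n$. □

The starting point and the solution are only $O(\lambda\sqrt n)$ apart, so the delay comes from the shape of the level set. That shape persists for strongly monotone problems if $O(n)$-bit entries are allowed.

**Theorem 3.2.** *Let $M,q$ be given by* (3.1), *let $w\in[0,1]^n$, and put $D=\mathrm{diag}(2^{16(n-i)})$. Then $\tilde M=MD^{-1}$ satisfies $y^T\tilde My>0$ for all $y\ne0$. For the data $(\tilde M,q,w)$ there is a point with $\|\mathrm H\|=\lambda$ from which every polygonal path in $\{\|\mathrm H\|\le\lambda\}$ to $\{\|\mathrm H\|\le\lambda/2\}$ has at least $2^{n/2-1}$ segments.*

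*Proof.* The matrix $I-M$ is strictly lower triangular, with absolute row and column sums at most $192$. So $D^{1/2}(I-M)D^{-1/2}$ has absolute row and column sums, and hence spectral norm, at most $192/256$. For $y=Dx\ne0$ this gives $y^T\tilde My=x^TDMx>0$.

Let $(x^0,s^0)$ be the point (3.2) for the weights $D^{-1}w$, and start from $(Dx^0,s^0)$. Its pairs lie in $C_{w_i}$, so $\|\mathrm H\|=\lambda$ there.

The map $(y,s)\mapsto(D^{-1}y,s)$ leads back to the instance (3.1) and preserves segments and the linear residual. It does not increase any $|\min(y_i,s_i)|$, because $D_{ii}\ge1$. The claim now follows from Lemma 2.1 (iv) and Lemma 3.1 (ii). □

## 4. A lower bound for all separable merit functions

Split the indices into two blocks $\{h,h+1,\dots,h+\ell\}$, where $h\in\{1,\ell+2\}$. We call $h$ the *head* of its block. Put $K=2^{n+6}$, and for each head define the linear forms
$$L^h_1(x)=Kx_h,\qquad L^h_{i+1}(x)=4L^h_i(x)-8x_{h+i}\quad(1\le i<\ell),$$
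$$S^h(x)=4^\ell Kx_h+2\sum_{i=1}^\ell x_{h+i}.$$
In this section $M=I-N$, where
$$(Nx)_{h+i}=L_i^h(x)\quad(1\le i\le\ell),\qquad (Nx)_1=S^{\ell+2}(x),\qquad (Nx)_{\ell+2}=-S^1(x).\tag{4.1}$$
The entries of $M$ are integers of modulus at most $2^{2n+4}$. Each block is a folding chain fed by its head, and every variable of a block feeds the head of the other block.

**Lemma 4.1.** *The matrix $M$ is a P-matrix.*

*Proof.* Let $D=\mathrm{diag}(d_i)$ with $d\in[0,1]^n$, and suppose that $x=DNx$. In each block, $x_{h+i}=d_{h+i}L^h_i(x)$, so
$$L^h_{i+1}(x)=(4-8d_{h+i})L^h_i(x).$$
Hence $|x_{h+i}|\le4^{i-1}K|x_h|$ and $2\sum_i|x_{h+i}|\le4^\ell K|x_h|$. It follows that $S^h(x)$ is a nonnegative multiple of $x_h$.

The two head equations now read $x_1=c\,x_{\ell+2}$ and $x_{\ell+2}=-c'x_1$ with $c,c'\ge0$. So both heads vanish, and then $x=0$.

Thus $\det(I-DN)$ has no zero on the cube $[0,1]^n$. It equals $1$ at $d=0$, so it is positive throughout. Its values at the vertices are the principal minors of $M$. □

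The next lemma shows that any single violation can be placed at the far end of a long valley.

**Lemma 4.2.** *Let $\tau>0$, and let $v,w\ge0$ satisfy $\sqrt{v_i}\le\tau$ and $\sqrt{w_i}\le\tau/100$ for all $i$. Suppose that we are given either*

(a) *an index $j$ and a pair $(a,b)$ with $\tau/2\le|\min(a,b)|\le\tau$, in which case we put $r^0=0$; or*

(b) *a vector $r^0$ with $\tau/2\le\|r^0\|_\infty\le\tau$.*

*Then there are $q$ and $z^0$ with the following properties.*

(i) *$r(z^0)=r^0$ and $(x_i^0,s_i^0)\in C_{v_i}$ for all $i$, except that $(x_j^0,s_j^0)=(a,b)$ in case* (a).

(ii) *Problem* (1.1) *has a unique solution $z^*$.*

(iii) *Every polygonal path in $\{\omega\le2^n\tau\}$ from $z^0$ to a point with $\|x-x^*\|_\infty\le\tau/10$ has at least $2^\ell$ segments.*

*Proof.* Dividing $x,s,q,r^0,a,b$ by $\tau$ and $v,w$ by $\tau^2$, we may assume $\tau=1$. Put $A=2^{n+3}$, so that $K=8A$.

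*Step 1: choice of a block.* In case (a) put $t=\min(a,b)$. In case (b) choose $j$ with $|r^0_j|=\|r^0\|_\infty$ and put $t=r_j^0$. In both cases $\frac12\le|t|\le1$ and $\|r^0\|_\infty\le|t|$.

If $j$ is a head, let $h=j$. Otherwise let $h$ be the head of the block that does not contain $j$; then $|N_{hj}|=2$. Let $J=\{j,h,h+1,\dots,h+\ell\}$, listed in this order, and let $E$ be its complement. By (4.1), the submatrix $N_{JJ}$ is strictly lower triangular. Define
$$\beta=\begin{cases}-t,&h=j,\\-N_{hj}t-r_h^0,&h\ne j,\end{cases}\qquad\sigma=\operatorname{sign}\beta.$$
Then $|\beta|\ge|t|\ge\frac12$.

*Step 2: choice of $z^0$ and $q$.* Let $\eta=1/(100\|N\|_\infty)$, and let $T\ge1/\eta$ be a number fixed in Step 3. By Lemma 2.1 (i), a point of $C_{v_i}$ is determined by the difference of its coordinates. Choose the pairs of $z^0$ as follows.

- For $i\in E$, take $(x_i^0,s_i^0)=(v_i/T,\,T)$. Thus $x_i^0\in[0,\eta]$.
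- For $i\in\{j,h\}$, take the point of $C_{v_i}$ with $x_i^0-s_i^0=100$, except that the $j$th pair is $(a,b)$ in case (a).
- Put $p_1=-\sigma A$. For $i=1,\dots,\ell$, take the point of $C_{v_{h+i}}$ with $x_{h+i}^0-s_{h+i}^0=p_i+r_{h+i}^0$, and put $p_{i+1}=2A+4p_i-8x^0_{h+i}$.

Set $q=s^0+r^0-Mx^0$. Then (i) holds, and (2.1) gives
$$u(x)=x^0-s^0-r^0+N(x-x^0).\tag{4.2}$$
In particular $u_{h+i}(x^0)=p_i$. By Lemma 2.1 (i), in both cases
$$x_j^0=u_j(x^0)_++t\pm0.01.\tag{4.3}$$

*Step 3: existence of the solution.* For $\xi\in[0,\eta]^E$ define $x(\xi)$ by
$$x_E=\xi,\qquad x_i=\chi_{w_i}(u_i(x))\quad(i\in J).$$
These equations are solved by forward substitution. The pairs of $z^0$ indexed by $J$ do not depend on $T$. So, by (4.2), $x(\xi)-x^0$ is a continuous function of $\xi-x_E^0\in[-\eta,\eta]^E$, and this function does not depend on $T$. Hence $\|x(\xi)-x^0\|_\infty\le B$ for some $B$ independent of $\xi$ and $T$.

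For $i\in E$, (4.2) gives $u_i(x(\xi))\le2-T+\|N\|_\infty B$. Fix $T$ so large that this is at most $-1/\eta$. Lemma 2.1 (i) then gives
$$0\le\chi_{w_i}(u_i(x(\xi)))\le\eta\qquad(i\in E).$$
By Brouwer's theorem, the map $\xi\mapsto\big(\chi_{w_i}(u_i(x(\xi)))\big)_{i\in E}$ has a fixed point in $[0,\eta]^E$. By Lemmas 2.1 (ii) and 4.1, it yields the unique solution $z^*$. This proves (ii).

*Step 4: displacement of the head.* Put $\Delta=x^*-x^0$. Since $\|\Delta_E\|_\infty\le\eta$, the coordinates in $E$ contribute at most $0.01$ to each entry of $N\Delta$. Row $j$ of $N$ vanishes on $J$, so $u_j(x^*)=u_j(x^0)\pm0.01$. By Lemma 2.1 (i) and (4.3),
$$\Delta_j=-t\pm0.03.$$

If $h\ne j$, then
$$u_h(x^*)=100-r_h^0+N_{hj}\Delta_j\pm0.01=100+\beta\pm0.07.$$
This number is positive because $|\beta|\le3$. Also $x_h^*=u_h(x^*)\pm0.01$ and $x_h^0=100\pm0.01$. So, whether or not $h=j$,
$$\Delta_h=\beta\pm0.1.\tag{4.4}$$

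*Step 5: oscillation.* Define the affine functions
$$U_{i-1}=u_{h+i}(x)\quad(1\le i\le\ell),\qquad U_\ell=2A+4U_{\ell-1}-8x_{h+\ell}.$$
For $1\le i<\ell$, the function $U_i-4U_{i-1}+8x_{h+i}$ is constant by (4.1), and it equals $2A$ at $x^0$. For $i=\ell$ it equals $2A$ by definition. On $\{\omega\le2^n\}$ we have $8\omega\le A$, so Lemma 2.1 (iii) gives
$$U_i=2A-4|U_{i-1}|\pm A\qquad(1\le i\le\ell).$$
This implies (2.2).

Finally, $\sigma U_0=-A+K\sigma(x_h-x_h^0)$, which equals $-A$ at $z^0$. At the other end of the path, (4.4) gives
$$\sigma(x_h-x_h^0)\ge0.5-0.1-0.1>\tfrac14,$$
so $\sigma U_0\ge A$. Lemma 2.2 proves (iii). □

**Theorem 4.1.** *Let $M$ be the P-matrix defined by* (4.1), *let $w\ge0$, and let $f$ be any separable merit function in the sense of Definition* 2.1. *Let $\lambda$ be a level whose tolerance $\tau=\tau(\lambda)$ satisfies*
$$\tau>0,\qquad\tau\ge100\sqrt{\|w\|_\infty}.\tag{4.5}$$
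*Then there are $q$ and $z^0$ with $f(z^0)\le\lambda$ such that* (1.1) *has a unique solution $z^*$ and the following holds. Let $z^0,\dots,z^k$ lie in $\{f\le\lambda\}$, with $\|x^k-x^*\|_\infty\le\tau/10$. Suppose that each segment $[z^m,z^{m+1}]$ either lies in $\{f\le\lambda\}$ or satisfies $\|z^{m+1}-z^m\|_\infty\le2^n\tau$. Then*
$$k\ge2^{n/2-1}.$$

*Proof.* By the definition of $\tau$, one of two cases occurs. Either there are $j$ and $(a,b)$ with $g_j(a,b)\le\lambda$ and $\tau/2\le|\min(a,b)|\le\tau$, or there is $r^0$ with $g_0(r^0)\le\lambda$ and $\tau/2\le\|r^0\|_\infty\le\tau$. Apply Lemma 4.2 with $v=w$. At most one term of $f(z^0)$ is nonzero, so $f(z^0)\le\lambda$.

On $\{f\le\lambda\}$, both $\|r\|_\infty$ and $\|\min(x,s)\|_\infty$ are at most $\tau$. On a segment of the second kind we still have $\|r\|_\infty\le\tau$, because $r$ is affine. Each of its points is within $2^{n-1}\tau$ of an endpoint in the maximum norm. Hence
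$$\omega\le(2+2^{n-1})\tau\le2^n\tau$$
along the whole path, and Lemma 4.2 (iii) applies. □

For finite-valued $g_i$, condition (4.5) holds at all sufficiently high levels. If $w=0$ and the $g_i$ are continuous, it holds for every $\lambda>0$.

The same matrix is hard for feasible interior-point methods that take straight steps, however the central path is weighted.

**Corollary 4.1.** *Let $M$ be defined by* (4.1). *For every $v>0$ there is $q$ with the following property. Problem* (1.1) *is uniquely solvable for the weights $v$ and $10^{-4}v$, and every polygonal path joining these two solutions in*
$$\{z\ge0:\ s=Mx+q,\ \ x_is_i\le4^n\|v\|_\infty\text{ for all }i\}$$
*has at least $2^{n/2-1}$ segments.*

*Proof.* Choose $j$ with $v_j=\|v\|_\infty$. Apply Lemma 4.2 in case (a), with $\tau=a=b=\sqrt{v_j}$ and $w=10^{-4}v$. Then $z^0$ is the solution for the weights $v$. On the displayed set, $\omega\le\max_i\sqrt{x_is_i}\le2^n\tau$. □

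## 5. Upper bounds

We now show that the order $2^{\Theta(n)}$ in Theorem 4.1 is correct for $w=0$, and that no triangular or monotone matrix could serve in that theorem. A *descent path* is a polygonal path along which $f$ is nonincreasing. Part (i) below uses the classical path of Katzenelson [10].

**Theorem 5.1.** *Let $w=0$ and let $M$ be a P-matrix. There is a separable merit function $f$ such that, for every $q$, every point with $f<\infty$ is joined to the solution by a descent path with at most*

(i) *$2^n$ segments in general;*

(ii) *$n+1$ segments if $M$ is triangular;*

(iii) *one segment if $x^TMx\ge0$ for all $x$.*

*In* (i) *and* (ii), *$f$ is finite-valued.*

*Proof.* An LCP with a P-matrix has a unique solution for every right-hand side [2, Theorem 3.3.7].

(i) Let $F(z)=(r(z),\min(x,s))$ and $f=\|F\|_1$. The equation $F(z)=(r,t)$ says that $(x-t,s-t)$ solves the LCP with right-hand side $q-r+(M-I)t$. So $F$ is a bijection.

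The map $F$ is affine on each of the $2^n$ closed polyhedra determined by the signs of $x_i-s_i$. Hence $F^{-1}$ is affine on each of $2^n$ closed convex sets that cover $\mathbb R^{2n}$. The preimage of the segment from $F(z^0)$ to $0$ is therefore a descent path with at most $2^n$ segments.

(ii) After reordering the indices and rescaling $s$, we may assume that $M$ is lower triangular with unit diagonal. Choose $c_i>0$ with $c_j\ge\sum_{i>j}c_i|M_{ij}|$ for all $j$, and put
$$f(z)=\sum_ic_i\big(|r_i(z)|+|\min(x_i,s_i)|\big).$$
First move $s$ to $Mx+q$ with $x$ fixed. Each $|r_i|$ falls at least as fast as $|\min(x_i,s_i)|$ can rise.

Then, for $j=1,\dots,n$, move $x_j$ to $x_j^*$ while keeping $r=0$. During this move the terms with $i<j$ vanish, and $\min(x_j,s_j)=x_j-x_j^*$. So the $j$th term falls at rate $c_j$, while the later terms rise at a total rate of at most $\sum_{i>j}c_i|M_{ij}|$.

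(iii) Let $f=x^Ts$ on the feasible set and $f=\infty$ elsewhere. This function is convex and is minimized at the solution, so the segment to the solution is a descent path. □

Thus, for $w=0$ and even $n\ge4$, suppose that each P-matrix is given its best finite-valued separable merit function. The number of segments needed for descent to the solution, in the worst case over $M$, $q$ and $z^0$, then lies between $2^{n/2-1}$ and $2^n$.

## 6. Conclusions

The line search of [8] can need exponentially many steps on P-matrix problems with bounded data, for every choice of directions. For methods that stay in a level set or take short steps, an exponential bound persists under every separable, coercive merit function chosen independently of $q$.

These are bounds on descent paths, and they do not show that the P-matrix LCP is computationally hard. They also do not cover rules that accept an arbitrarily long step whenever its endpoint has a smaller merit value, since such a rule accepts the step $z^*-z^0$. It remains open to determine the exact exponential rate between $2^{n/2}$ and $2^n$.
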